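# Well-Conditioned Quadratic Smoothings of $n$ Max Operators Need $\Theta(n\log\log(1/\epsilon))$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well conditioned a smooth reformulation of the max operator can be. In the formulations compared by Wang and Biegler, either the multipliers or the second derivatives can diverge as the smoothing factor $\epsilon$ vanishes. We rewrite their square root smoothing exactly by quadratic equations, with at most $2\log_2\log_2(1/\epsilon)$ auxiliary variables per operator. Near a point satisfying MPCC-LICQ, the resulting program satisfies LICQ uniformly in $\epsilon$, and its multipliers and Lagrangian Hessian stay bounded.

We then prove that this size is optimal in order. Consider systems of quadratic equations that follow the graph of $n$ max operators continuously, to accuracy $\epsilon$, with variables and condition number bounded by $K$ in the maximum norm. For fixed $K\ge2^{18}$, the least number of variables is $\Theta(n\log\log(1/\epsilon))$, even if the operators share variables. For one operator and $2^{18}\le K\le1/\epsilon$, it is $\Theta(\log(2\log(1/\epsilon)/\log K))$. Finally, every such system with bounded $K$ requires an optimality tolerance that vanishes with $\epsilon$.

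## 1 Introduction

Our starting point is the nonsmooth program

$$\min f(x,y,q)\quad\text{s.t.}\quad c(x,y,q)=0,\quad y_j=\max(0,x_j),\ j=1,\dots,n,\tag{1}$$

with twice continuously differentiable $f$ and $c$. Set $a=y$, $b=y-x$ and $z=(a,b,q)$. Then $y_j-\max(0,x_j)=\min(a_j,b_j)$, so (1) is the mathematical program with complementarity constraints (MPCC)

$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\quad 0\le a\perp b\ge0.\tag{2}$$

Wang and Biegler [18] approximate (2) by the nonlinear programs (NLPs)

$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\quad \tfrac12\Big(a_j+b_j-\sqrt{(a_j-b_j)^2+\epsilon^2}\Big)+p_j=0,\tag{3}$$

with shifts $p_j\in[0,\epsilon/2]$. The last constraint says that $a_j+p_j$ and $b_j+p_j$ are positive and have product $\epsilon^2/4$.

One conclusion of [18] is that (3) satisfies the linear independence constraint qualification (LICQ) robustly at biactive points. The quadratic relaxations of Scholtes [15] and of Lin and Fukushima [11] can instead produce very large multipliers. However, the second derivatives in (3) reach $1/(2\epsilon)$.

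No other equation for the same curve avoids both difficulties. The curve has curvature $\sqrt2/\epsilon$ at its vertex. Hence every $C^2$ function $\phi$ vanishing on it satisfies $\|\nabla^2\phi\|_2\ge(\sqrt2/\epsilon)\|\nabla\phi\|_2$ there.

The purpose of this paper is to determine how far auxiliary variables can improve this situation for systems of quadratic equations. This class is broad, because an expression built from arithmetic operations and square roots becomes a quadratic system once its intermediate values are named.

The rest of this section gives preliminaries, reviews earlier work and defines a lifting. Section 2 constructs a uniformly well-conditioned version of (3). Section 3 contains the main results, which are lower bounds of matching order. Section 4 shows what the improved conditioning costs.

### 1.1 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm on real or complex vectors, or the induced matrix norm. Distances are measured in this norm. We assume $0<\epsilon\le1/16$ and $K\ge2$.

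MPCC-LICQ holds at a feasible point $\hat z$ of (2) if the gradients of $c$ and of the vanishing components of $a$ and $b$ are linearly independent at $\hat z$. The point is *C-stationary* if

$$\nabla f+\nabla c\,\lambda-\sum_j(\sigma_{1j}\nabla a_j+\sigma_{2j}\nabla b_j)=0$$

holds there with $\sigma_{1j}\hat a_j=\sigma_{2j}\hat b_j=0$ and $\sigma_{1j}\sigma_{2j}\ge0$ for all $j$.

We use three classical results.

- **Bézout inequality** [9]. The degrees of the irreducible components of a complex variety defined by $s$ equations of degree at most two sum to at most $2^s$. The Zariski closure of a linear image of an irreducible variety has no larger degree than that variety.
- **Milnor's bound** [12]. A subset of $\mathbb R^N$ defined by equations of degree at most two has at most $3^N$ connected components.
- **Poincaré–Miranda theorem.** A continuous map $g:[-1,1]^n\to\mathbb R^n$ has a zero if, for each $j$, $g_j\le0$ on the face $x_j=-1$ and $g_j\ge0$ on the face $x_j=1$.

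### 1.2 Previous Work on Smoothing and Lifting

Fukushima and Pang [6] analyze the limits of smoothing continuation for MPCCs. Wang and Biegler [18] show that (3) inherits LICQ from MPCC-LICQ. They also prove that, under MPCC-LICQ, limits of its KKT points are C-stationary, and M-stationary under a second-order condition. They extend this analysis in [19]. Samakhoana and Grimmer [14] prove lower bounds for smoothing the maximum of many numbers, without auxiliary variables.

Stein [16] lifts a complementarity constraint exactly with one auxiliary variable, using truncated cubes $\max(0,\pm s)^3$. Izmailov, Pogosyan and Solodov [10] use truncated squares. These are the closest constructions to ours. They are regular, but they retain a max operator in the constraints, and their KKT points need only be weakly stationary for the MPCC. They also show that a lower bound must restrict the class of constraint functions.

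Our question parallels that of Ben-Tal and Nemirovski [3], who determine the size of lifted polyhedral approximations of the second-order cone. Our construction uses repeated squaring, a standard source of doubly exponentially small numbers [2]. What is new is that the resulting equations are uniformly well conditioned. We know of no earlier lower bound on the size of such a smoothing.

Friedland and Yomdin [4, 5] prove doubling inequalities for algebraic functions, with constants controlled by the distance to singularities. Theorem 3.4 is an inequality of this kind. It holds in any codimension, assumes regularity only along a path, and has an explicit exponent. Theorem 3.5 is in the spirit of Strassen's degree bound [17], which concerns exact computation. Its proof adapts the length–area method [1], bounds a logarithmic image by a degree as in the theory of amoebas [13], and counts grid cubes by Vitushkin's method [20].

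### 1.3 Lifting the Max Operator

Let $F:\mathbb R^N\to\mathbb R^m$ have polynomial components of degree at most two. Its variables are $w=(a,b,v)$, where $a,b\in\mathbb R^n$ and $v$ is auxiliary. Let $J(w)$ be its Jacobian, and put

$$A(w)=\begin{bmatrix}I&J(w)^T\\J(w)&0\end{bmatrix}.$$

An NLP solver uses this matrix to compute least-squares multipliers and steps toward feasibility. It is invertible exactly when LICQ holds.

**Definition 1.1.** *The map $F$ is an $(\epsilon,K)$-lifting of $n$ max operators if there is a continuous map $\psi:[-1,1]^n\to F^{-1}(0)$, with image $\Sigma$, such that:*

1. *$a-b=x$ at the point $\psi(x)$, and $\|\psi(x)\|\le K$;*
2. *$|\min(a_j,b_j)|\le\epsilon$ for all $j$ at every real zero of $F$ within distance $1/K$ of $\Sigma$;*
3. *$\|A(w)^{-1}\|\le K$ on $\Sigma$, and $\|A(w)-A(w')\|\le K\|w-w'\|$ for all real $w,w'$.*

Item 3 is a quantitative LICQ together with a bound on second derivatives. The operators may share auxiliary variables, and the number of degrees of freedom $d=N-m$ may exceed $n$. Inequalities are covered only through squared slacks, with $K$ measured on the resulting equations.

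Continuity of $\psi$ excludes binary variables. Without it, the disconnected system $s^2=s$, $t=u^2$, $a=st$, $b=(1-s)t$ would be exact and regular.

## 2 A Lifted Formulation

### 2.1 A Chain of Square Roots

Fix one pair $(a,b)$ with shift $p$, and abbreviate $\alpha_0=a+p$ and $\beta_0=b+p$. For $k\ge1$, introduce $2k$ variables and impose

$$\alpha_{i-1}-\alpha_i^2=0,\quad \beta_{i-1}-\beta_i^2=0\quad(i=1,\dots,k),\qquad \alpha_k\beta_k=\tau,\tag{4}$$

where $\tau=(\epsilon^2/4)^{1/2^k}$.

The solutions project exactly onto the curve $\alpha_0\beta_0=\epsilon^2/4$, $\alpha_0,\beta_0>0$, used in (3). On one branch all $\alpha_i,\beta_i$ are positive. The other branch arises from the symmetry $(\alpha_k,\beta_k)\mapsto(-\alpha_k,-\beta_k)$, so it suffices to treat the first.

**Lemma 2.1.** *Let $\tau\le1/16$. At every solution of (4), the Jacobian $J$ has a right inverse $R$ with $\|R\|,\|R^T\|\le6/\sqrt\tau$. Moreover, $\|A^{-1}\|\le500/\tau$.*

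*Proof.* By symmetry assume $\beta_k\le\alpha_k$. Then $\alpha_k\ge\sqrt\tau$, and all $\beta_i\le1/4$. The indices $i\ge1$ with $\alpha_i<1/2$ form an initial segment $1,\dots,\ell$, where possibly $\ell=0$.

Prescribe the increment of $\alpha_\ell$. Solve the linearized equations in two sweeps, one for $\alpha_{\ell-1},\dots,\alpha_0$ and one for $\alpha_{\ell+1},\dots,\alpha_k,\beta_k,\dots,\beta_0$. Each new increment is a right-hand side divided by a pivot, plus a multiple of the preceding increment. In absolute value, the pivots and factors are as follows.

| Unknown | Pivot | Factor |
|---|---|---|
| $\alpha_{i-1}$, $i\le\ell$ | $1$ | $2\alpha_i\le1$, and $\le1/2$ if $i<\ell$ |
| $\alpha_i$, $i>\ell$ | $2\alpha_i\ge1$ | $1/(2\alpha_i)\le1$, and $\le2^{-1/2}$ if $i>\ell+1$ |
| $\beta_k$ | $\alpha_k\ge\sqrt\tau$ | $\beta_k/\alpha_k\le1$ |
| $\beta_{i-1}$ | $1$ | $2\beta_i\le1/2$ |

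In each sweep, all but at most two factors are at most $2^{-1/2}$. A product of $s$ consecutive factors is therefore at most $\min(1,2^{1-s/2})$. These bounds sum over $s\ge0$ to less than $5.5$.

Prescribing the increment $0$ gives a right inverse $R$ whose absolute row and column sums are at most $6/\sqrt\tau$. Prescribing the increment $1$, with zero right-hand side, gives a vector $\nu$ spanning $\ker J$, with $\|\nu\|=1$ and $\|\nu\|_1\le10$. Hence $\Pi=\nu\nu^T/\nu^T\nu$ satisfies $\|\Pi\|\le10$.

Direct multiplication verifies that

$$A^{-1}=\begin{bmatrix}\Pi&(I-\Pi)R\\R^T(I-\Pi)&-R^T(I-\Pi)R\end{bmatrix}.$$

Thus $\|A^{-1}\|\le66/\sqrt\tau+396/\tau\le500/\tau$. □

**Proposition 2.2.** *If $\tau\le1/16$, then $n$ copies of (4) form an $(\epsilon,500/\tau)$-lifting with $N=2n(k+1)$ and $d=n$.*

*Proof.* The positive branch is parametrized continuously by $x=a-b$. For $\|x\|\le1$, all its coordinates are at most $2$ in absolute value.

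At every solution, $\min(\alpha_0,\beta_0)\in(0,\epsilon/2]$, so $|\min(a,b)|\le\epsilon/2$. After a permutation, $A$ is block diagonal, and it has Lipschitz constant at most $3$. Lemma 2.1 bounds its inverse. □

### 2.2 Constraint Qualification and Stationarity

Choose the least $k$ with $\tau\ge1/256$. Then $k\ge1$ and $\tau<1/16$. Also,

$$2^k=\frac{\log_2(4/\epsilon^2)}{\log_2(1/\tau)}\le\log_2(1/\epsilon).\tag{5}$$

The *lifted NLP* is obtained from (3) by replacing each square root constraint with (4). Let $\mathcal J$ denote its full constraint Jacobian, including the rows of $c$.

**Theorem 2.3.** *The lifted NLP has at most $2\log_2\log_2(1/\epsilon)$ auxiliary variables per operator, and the following statements hold.*

1. *Its feasible points, local minimizers, KKT points, and KKT points with positive semidefinite reduced Hessian project onto the corresponding points of (3).*
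2. *Let MPCC-LICQ hold at a feasible point $\hat z$ of (2). There is a constant $C$ such that*
$$\|\omega\|\le C\|\mathcal J^T\omega\|\quad\text{for all }\omega$$
*at every lifted feasible point with $z$ near $\hat z$, for all small $\epsilon$ and all shifts. At KKT points among these, the multipliers and the Lagrangian Hessian are bounded independently of $\epsilon$.*
3. *Let $\epsilon\to0$, and take lifted feasible points with $z\to\hat z$ and $\nabla f+\mathcal J^T\omega=o(\epsilon)$. If MPCC-LICQ holds at $\hat z$, then $\hat z$ is C-stationary.*

*Proof.* The count follows from (5).

1. The squaring equations have a nonsingular Jacobian in the auxiliary variables. Eliminating these variables leaves $(\alpha_0\beta_0)^{1/2^k}=\tau$. This equation and the one in (3) define the same curve with nonzero gradients, so locally they differ by a smooth nonvanishing factor. Both operations preserve the listed kinds of points.

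2. Write $\omega=(\lambda,\mu_1,\dots,\mu_n)$, where $\mu_j$ belongs to the $j$th chain. Let $-\sigma_{1j}$ and $-\sigma_{2j}$ be the entries of $\mu_j$ for the two equations with $i=1$. Split $\mathcal J^T\omega=(e_z,e_v)$ into original and auxiliary components. Then
$$e_z=\nabla c\,\lambda-\sum_j(\sigma_{1j}\nabla a_j+\sigma_{2j}\nabla b_j).\tag{6}$$
The vector with entries $2^{-i}\alpha_i$ and $-2^{-i}\beta_i$ lies in the kernel of the chain Jacobian $J$, and its $\ell_1$ norm is bounded near $\hat z$. Its inner product with $J^T\mu_j$ vanishes, which gives
$$|\alpha_0\sigma_{1j}-\beta_0\sigma_{2j}|\le C\|e_v\|.\tag{7}$$
If $\hat a_j>0$, then $\alpha_0$ is bounded away from zero and $\beta_0=O(\epsilon^2)$. Hence $|\sigma_{1j}|\le C(\epsilon^2|\sigma_{2j}|+\|e_v\|)$. The symmetric bound holds if $\hat b_j>0$.

   Insert these bounds in (6). MPCC-LICQ then gives $\|(\lambda,\sigma)\|\le C\|\mathcal J^T\omega\|$ for small $\epsilon$. The entries of $J^T\mu_j$ are $-\sigma_{1j}$, $-\sigma_{2j}$ and entries of $e_v$. Lemma 2.1 gives $\|\mu_j\|=\|R^TJ^T\mu_j\|\le96\|J^T\mu_j\|$, which proves the inequality.

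   At a KKT point, $\mathcal J^T\omega=-\nabla f$, so $\omega$ is bounded. The Hessian is bounded because each auxiliary variable occurs nonlinearly in at most two equations.

3. By Item 2, $\omega$ is bounded, and by assumption $e_v=o(\epsilon)$. Divide (7) by $\alpha_0+\beta_0\ge\epsilon$ and pass to a convergent subsequence. We obtain $\theta_j\sigma_{1j}=(1-\theta_j)\sigma_{2j}$ with $\theta_j\in[0,1]$. Here $\theta_j=1$ if $\hat a_j>0$, and $\theta_j=0$ if $\hat b_j>0$. Together with the limit of (6), this is C-stationarity. □

By Item 1, the M-stationarity result of [18] also applies to exact second-order points of the lifted NLP.

## 3 Lower Bounds

Let $F$ be an arbitrary $(\epsilon,K)$-lifting. We use the constants

$$r=\frac1{32K^3},\qquad h=\frac r{20},\qquad D=4^N.$$

The interval $\mathcal I=[\ln\sqrt\epsilon,\ \ln\frac12]$ has length $\Lambda\ge\frac14\ln(1/\epsilon)$.

The idea is to extend each $a_j$ to a holomorphic function near $\Sigma$. The logarithm of its modulus must cross $\mathcal I$, while its algebraic degree limits how much it can vary.

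### 3.1 Holomorphic Extension

Let $U=\{\zeta\in\mathbb C^N:\operatorname{dist}(\zeta,\Sigma)<r\}$, which is a connected open set. Define

$$T(w,\lambda)=(w+J(w)^T\lambda,\ F(w)).$$

**Lemma 3.1.** *There is a holomorphic map $(P,\lambda)$ on $U$, real at real points, such that $T(P(\zeta),\lambda(\zeta))=(\zeta,0)$ and the Jacobian $T'$ is nonsingular there. If $w_0\in\Sigma$ and $\|\zeta-w_0\|<r$, then*

$$\|P(\zeta)-w_0\|\le2K\|\zeta-w_0\|.\tag{8}$$

*Moreover, $J$ has full row rank on $U$.*

*Proof.* The matrix $T'(w,\lambda)$ equals $A(w)$ with $\sum_i\lambda_i\nabla^2F_i$ added to its first block. Since $(\sum_i\lambda_i\nabla^2F_i)\delta=(J(\delta)-J(0))^T\lambda$, this addition has norm at most $K\|\lambda\|$ for real $\lambda$. Separating real and imaginary parts, we obtain

$$\|T'(s)-A(w_0)\|\le4K\|s-s_0\|,\qquad s_0=(w_0,0).$$

On the polydisc $\|s-s_0\|\le1/(8K^2)$, the matrix $T'$ is therefore nonsingular. Taking $\lambda=0$ gives the rank assertion.

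On the same polydisc, the map $s\mapsto s-A(w_0)^{-1}(T(s)-(\zeta,0))$ is a contraction with factor $1/2$. It moves $s_0$ by at most $K\|\zeta-w_0\|<1/(32K^2)$. It thus has a unique fixed point, within $2K\|\zeta-w_0\|$ of $s_0$. This point is holomorphic in $\zeta$ by the inverse function theorem, and real for real $\zeta$ by uniqueness.

The solution obtained from another center $w_1\in\Sigma$ lies within $2Kr+2r<1/(8K^2)$ of $s_0$. Hence the local solutions agree. □

Let $B:U\to\mathbb C^n$ consist of the $a$-components of $P$.

**Lemma 3.2.** *Let $\|\zeta-\psi(x)\|\le r/5$. If $x_j=1$, then $|B_j(\zeta)|\ge1/2$. If $x_j=-1$, then $|B_j(\zeta)|\le\sqrt\epsilon$.*

*Proof.* By (8), $P$ maps the polydisc of radius $r$ about $\psi(x)$ to within $2Kr\le\min(1/64,1/K)$ of $\psi(x)$. If $x_j=1$, then $a_j\ge1-\epsilon$ at $\psi(x)$, and the first claim follows.

If $x_j=-1$, then $|a_j|\le\epsilon$ and $b_j\ge1-\epsilon$ at $\psi(x)$. Thus $|B_j|\le1$ on the polydisc. At its real points, $P$ is a real zero of $F$ with $a_j<b_j$, so $|B_j|\le\epsilon$ by Definition 1.1.

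Consequently, $g(s)=B_j(\operatorname{Re}\zeta+s\operatorname{Im}\zeta)$ is bounded by $1$ for $|s|\le3$, and by $\epsilon$ on $[-3,3]$. In the upper half-disc, this diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $s=\mathrm i$. The maximum principle for $\ln|g|$ gives $|B_j(\zeta)|=|g(\mathrm i)|\le\sqrt\epsilon$. □

**Lemma 3.3.** *The map $B$ has the following properties.*

1. *There is a nonzero polynomial $Q$ of degree at most $D$ with $Q(\zeta,B_1(\zeta))=0$ on $U$.*
2. *Let $S\subseteq\{1,\dots,N\}$ and $I\subseteq\{1,\dots,n\}$ have equal size, and fix the coordinates of $\zeta$ outside $S$. The map $\zeta_S\mapsto B_I(\zeta)$ takes each value at no more than $D$ points with nonzero Jacobian determinant.*

*Proof.*

1. The graph of $(P,\lambda)$ is a connected, relatively open set of nonsingular points of the variety $T(w,\lambda)=(\zeta,0)$. It therefore lies in one irreducible component, of dimension $N$ and degree at most $2^{N+m}\le D$. The closure of the projection of this component to $(\zeta,a_1)$ is a hypersurface of degree at most $D$.

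2. Each such preimage of a value $t$ gives a solution $(P(\zeta),\lambda(\zeta))$ of the $N+m$ equations
$$F(w)=0,\qquad (w+J(w)^T\lambda)_l=\zeta_l\quad(l\notin S),\qquad a_I=t.$$
It is isolated because $T$ is locally biholomorphic. Different preimages give different solutions, so the Bézout inequality applies. □

### 3.2 Conditioning versus Size

**Theorem 3.4.** *Every $(\epsilon,K)$-lifting with $N$ variables satisfies*

$$\ln(1/\epsilon)\le288\cdot16^N\ln K.$$

*Proof.* We find a level of $|B_1|$ that is attained only where a certain polynomial is very small. We then construct a path that crosses this level while keeping the polynomial large.

*Step 1: choosing the level.* Write $Q(\zeta,t)=\sum_{i=0}^DQ_i(\zeta)t^i$. Let $M_i$ be the maximum of $|Q_i|$ on the polydisc $\|\zeta\|\le2K$, which contains $U$.

The convex piecewise linear function $\eta\mapsto\max_i(\ln M_i+i\eta)$ has at most $D$ breakpoints. Hence a single index $\ell$ attains the maximum throughout some interval $[\eta-\Delta,\eta+\Delta]\subseteq\mathcal I$, with $\Delta=\Lambda/(2D+2)$. Evaluation at the two endpoints shows that

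$$M_ie^{i\eta}\le e^{-\Delta}M_\ell e^{\ell\eta}\qquad(i\ne\ell).$$

Since $Q(\zeta,B_1(\zeta))=0$, it follows that

$$|B_1(\zeta)|=e^\eta\quad\Longrightarrow\quad|Q_\ell(\zeta)|\le De^{-\Delta}M_\ell.\tag{9}$$

*Step 2: choosing points.* Along the path $x_1\mapsto\psi(x_1,0,\dots,0)$, choose points $w_0,\dots,w_L$ from one end to the other, with $\|w_{i+1}-w_i\|\le h$. Let $\zeta_i$ maximize $|Q_\ell|$ on the closed polydisc of radius $h$ about $w_i$.

Enlarging a polydisc by a factor $\rho\geq1$ increases the maximum of $|Q_\ell|$ by a factor at most $\rho^D$. The polydisc of radius $3K$ about $w_i$ contains $\{\|\zeta\|\le2K\}$. Therefore

$$|Q_\ell(\zeta_i)|\ge\mu:=\Big(\frac h{3K}\Big)^DM_\ell>0.$$

*Step 3: joining the points.* Put $g(s)=Q_\ell(\zeta_i+s(\zeta_{i+1}-\zeta_i))$. For $|s|\le5$, the argument lies within $16h<r$ of $w_i$, and hence in $U$.

Factor $g(s)=g(0)\prod_l(1-s/s_l)$. On the circle $|s|=\rho$, we have $|g|\ge\mu|\chi(\rho)|$, where $\chi(\rho)=\prod_l(1-\rho/|s_l|)$. The extremal property of Chebyshev polynomials gives

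$$1=\chi(0)\le3^D\max_{[1,5]}|\chi|.$$

Thus $|g|\ge3^{-D}\mu$ on some circle of radius $\rho\in[1,5]$.

By the maximum principle, every component of $\{|g|>\mu/2\}$ is unbounded. The points $s=0$ and $s=1$ can therefore be joined to that circle, within its closed disc, by paths on which $|g|>\mu/2$. This joins $\zeta_i$ to $\zeta_{i+1}$ by a path in $U$ on which $|Q_\ell|\ge3^{-D}\mu$.

*Step 4: crossing the level.* By Lemma 3.2, $|B_1(\zeta_0)|\le\sqrt\epsilon$ and $|B_1(\zeta_L)|\ge1/2$. The concatenated path thus contains a point with $|B_1|=e^\eta$. At that point, (9) yields

$$e^\Delta\le D(9K/h)^D\le(11520K^4)^D\le K^{18D}.$$

Finally, $\ln(1/\epsilon)\le4\Lambda\le16D\Delta\le288D^2\ln K$. □

For any fixed number of variables, $K$ must therefore grow at least like a positive power of $1/\epsilon$.

### 3.3 Many Max Operators

Theorem 3.4 leaves open whether all operators could share one short chain of auxiliary variables. The next result excludes this.

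**Theorem 3.5.** *Every $(\epsilon,K)$-lifting of $n$ max operators, with $N$ variables and $d=N-m$ degrees of freedom, satisfies*

$$n\log_2\ln(1/\epsilon)\le18N+30\,d\log_2K.\tag{10}$$

*Proof.* The map $\operatorname{Log}B=(\ln|B_1|,\dots,\ln|B_n|)$ must cover a cube of volume $\Lambda^n$. We divide its domain into pieces, each of which contributes only $2^{O(N)}\Lambda^{n/2}$ on average.

*Step 1: counting grid faces.* The real zeros of $F$ at which $J$ has full row rank form a $d$-dimensional manifold. Its projection onto any $d+1$ coordinates has measure zero. We can therefore position a cubical grid of mesh $h$ in $\mathbb R^N$ so that no grid flat of codimension greater than $d$ meets this manifold. Here a grid flat is the affine hull of a face of a grid cube.

Consider a closed grid cube that meets $\Sigma$. By Lemma 3.1, all zeros of $F$ in this cube belong to the manifold. Choose a face of least dimension that contains a zero. Its flat has codimension at most $d$, and its relative boundary contains no zero. Its relative interior thus contains a whole connected component of the zero set of $F$ in that flat. This component determines the face.

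In each coordinate direction, at most $2K/h+3\le K^{15}$ grid hyperplanes are relevant. Hence at most $2^NK^{15d}$ flats occur. Each has at most $3^N$ components by Milnor's bound, and each face belongs to at most $2^N$ cubes. So at most $12^NK^{15d}$ cubes meet $\Sigma$.

A cube has at most $3^N$ faces. The collection $\mathcal E$ of all $n$-dimensional faces of these cubes therefore satisfies

$$|\mathcal E|\le36^NK^{15d}.\tag{11}$$

*Step 2: covering the logarithmic cube.* Cellular approximation [8, Theorem 4.8 and its proof] gives a continuous map $\tilde\psi:[-1,1]^n\to\bigcup_{E\in\mathcal E}E$ with $\|\tilde\psi-\psi\|\le h$. Indeed, for $l=N,\dots,n+1$, perturb the map inside each open $l$-dimensional face so that it omits a point. Then project radially from that point onto the boundary of the face. Each image point stays in the closure of its original face.

Fix $\xi\in[0,h]^N$ and $\eta\in\mathcal I^n$. Since $2h\le r/5$, Lemma 3.2 allows us to apply the Poincaré–Miranda theorem to the functions

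$$x\mapsto|B_j(\tilde\psi(x)+\mathrm i\xi)|-e^{\eta_j}.$$

Hence the images of the translated faces $E+\mathrm i\xi$ under $\operatorname{Log}B$ cover $\mathcal I^n$.

Let $W=\{\zeta\in U:\operatorname{Log}B(\zeta)\in\mathcal I^n\}$. For a face $E$ with free coordinates $S$, define the $n\times n$ matrix $Z=(\partial_lB_j/B_j)_{j\le n,\,l\in S}$ on $W$. The Jacobian of $\operatorname{Log}B$ along the translated face is $\operatorname{Re}Z$. The area formula gives

$$\Lambda^n\le\sum_{E\in\mathcal E}\int_E\big(\mathbf 1_W\,|\det\operatorname{Re}Z|\big)(u+\mathrm i\xi)\,du.\tag{12}$$

*Step 3: averaging over $\xi$.* Fix $E$ and the coordinates of $\xi$ outside $S$. As $u$ and $\xi_S$ vary, $\zeta_S=u_S+\mathrm i\xi_S$ ranges over a product $\Omega$ of $n$ complex squares, each of area $h^2$.

Consider a minor $\det Z_{I,S'}$ of order $l$, and fix the coordinates outside $S'$. The real Jacobian determinant of $\zeta_{S'}\mapsto B_I$ is $|\det Z_{I,S'}|^2\prod_{j\in I}|B_j|^2$. Moreover, the integral of $|t|^{-2}$ over the annulus $\{t\in\mathbb C:\ln|t|\in\mathcal I\}$ is $2\pi\Lambda$.

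Apply the area formula with the multiplicity bound of Lemma 3.3, and then integrate over the other $n-l$ squares. We obtain

$$\int_\Omega\mathbf 1_W|\det Z_{I,S'}|^2\le D(2\pi\Lambda)^l\,h^{2(n-l)}.\tag{13}$$

This also holds for $l=0$, where the minor is $1$.

Now expand

$$\det\operatorname{Re}Z=2^{-n}\det(Z+\bar Z)=2^{-n}\sum_{|I|=|S'|}\pm\det Z_{I,S'}\ \overline{\det Z_{I^c,\,S\setminus S'}}.$$

There are $\binom{2n}n\le4^n$ terms. By (13) and the Cauchy–Schwarz inequality, the modulus of each term has integral at most $D(2\pi\Lambda)^{n/2}h^n$ over the part of $\Omega$ in $W$. Averaging over $\xi_S$ divides by $h^n$. Thus each summand in (12) has average at most $D(8\pi\Lambda)^{n/2}$.

*Step 4: conclusion.* Combining this estimate with (11) and (12) gives

$$\Lambda^{n/2}\le144^N(8\pi)^{n/2}K^{15d}.$$

Since $\ln(1/\epsilon)\le4\Lambda$ and $n\le N/2$,

$$\big(\ln(1/\epsilon)\big)^n\le\big(144^2\sqrt{32\pi}\big)^NK^{30d}\le2^{18N}K^{30d}.\qquad\square$$

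### 3.4 Optimality of the Construction

Let $N^*(n,\epsilon,K)$ be the least number of variables in an $(\epsilon,K)$-lifting of $n$ max operators.

**Corollary 3.6.** *Let $K\ge2^{18}$.*

1. *For all $n\ge1$ and $\epsilon\le1/16$,*
$$\frac{n\log_2\ln(1/\epsilon)}{48\log_2K}\le N^*(n,\epsilon,K)\le2n\big(1+\log_2\log_2(1/\epsilon)\big).$$
2. *If $K\le1/\epsilon$ and $\theta=\ln(1/\epsilon)/\ln K$, then*
$$\max\Big\{2,\ \tfrac14\log_2\frac\theta{288}\Big\}\le N^*(1,\epsilon,K)\le2\log_2(24\theta).$$

*Proof.*

1. The lower bound follows from (10) and $d\le N$. The upper bound follows from Proposition 2.2 and (5), since $500\cdot256\le K$.
2. The lower bound is Theorem 3.4. For the upper bound, choose the least $k$ with $\tau\ge K^{-1/2}$. Then $k\ge1$, $\tau<K^{-1/4}\le1/16$ and $500/\tau\le K$. Also $2^k\le4\ln(4/\epsilon^2)/\ln K\le12\theta$, so Proposition 2.2 applies with $N=2k+2\le2\log_2(24\theta)$. □

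The choice of norm has a limited effect. A lifting defined with Euclidean distances and spectral norms is an $(\epsilon,2NK)$-lifting in our sense. If $d=n$, then (10) and $\log_2(N/n)\le N/n$ give

$$n\log_2\ln(1/\epsilon)\le48N+30n\log_2(2nK).$$

Thus $N\ge\frac n{96}\log_2\ln(1/\epsilon)$ in the Euclidean setting as well, provided $d=n$ and $\ln(1/\epsilon)\ge(2nK)^{60}$.

## 4 Practical Issues

The lifting is small at the tolerances used in [18]. For $\epsilon=10^{-6}$ it has six auxiliary variables per operator, and for $\epsilon=10^{-15}$ it has eight. In the first case, Lemma 2.1 shows that the least singular value of the chain Jacobian exceeds $0.027$. For the single equation $ab=\epsilon^2/4$, the gradient at the vertex has Euclidean norm about $7\times10^{-7}$.

However, Theorem 2.3 bounds neither the inverse of the reduced Hessian nor the number of solver iterations. Its third item also asks for a residual of size $o(\epsilon)$. The following version of Glaeser's inequality [7] shows that a vanishing tolerance is unavoidable when $K$ is bounded.

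**Proposition 4.1.** *In an $(\epsilon,K)$-lifting, let $w_0=\psi(x)$ with $x_j=0$. If $\delta$ is real, $J(w_0)\delta=0$ and $\|\delta\|\le1$, then the $a_j$- and $b_j$-components of $\delta$ are at most $32K^2\sqrt\epsilon$ in absolute value.*

*Proof.* We may assume $\sqrt\epsilon<1/(4K)$, since otherwise the bound exceeds one. Put $g(s)=B_j(w_0+s\delta)$ for $|s|<r$. The identity $A(w_0)(\delta,0)=(\delta,0)$ shows that $g'(0)$ is the $a_j$-component of $\delta$.

By (8), $|(g(s)-g(0))/s|\le2K$. The Schwarz lemma then gives

$$|g(s)-g(0)-sg'(0)|\le4K|s|^2/r=128K^4|s|^2.$$

We have $g(0)\le\epsilon$, and $g(s)\ge-\epsilon$ for real $s$. Taking $s=\pm\sqrt\epsilon/(8K^2)$ yields $|g'(0)|\le32K^2\sqrt\epsilon$. The argument for $b_j$ is the same. □

For example, take $n=1$ and $f=a-b$. The origin is not C-stationary. Nevertheless, at $\psi(0)$ the derivative of $f$ along every unit tangent direction is at most $64K^2\sqrt\epsilon$. With bounded $K$ and small $\epsilon$, a test of this derivative against a fixed tolerance would accept the point.

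## 5 Conclusions

Under MPCC-LICQ, the robust LICQ property reported for the square root smoothing in [18] can be combined with bounded second derivatives, without changing the smoothed solutions (Theorem 2.3). Among continuous quadratic liftings with bounded condition number, $\Theta(\log\log(1/\epsilon))$ variables per operator are necessary and sufficient, and sharing variables does not change this order (Theorem 3.5 and Corollary 3.6). For one operator, the trade-off between size and conditioning is determined up to a constant factor in the size (Theorem 3.4 and Corollary 3.6). Bounded conditioning always requires a vanishing optimality tolerance (Proposition 4.1).

The constants in our lower bounds are large, so these bounds are asymptotic, and we make no claim about running times. The sharp dependence on $K$ when $n$ also grows remains open. So does the corresponding question for systems containing exponentials, such as the neural network smoothing of [18].
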